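# Globally Stable Discrete-Time Polynomial Closed Loops with Algebraic Coefficients Contain an Exact Nonlinearity Cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven design by nonlinearity cancellation gives global guarantees when the cancellation is exact and local ones otherwise. We show that a form of exact cancellation is unavoidable. Consider a discrete-time polynomial closed loop with real algebraic (for instance, rational) coefficients and bounded solutions. Then every nonconstant polynomial output evolves linearly in a finite dictionary, with a matrix that is constant or scheduled by an autonomous rational system of strictly lower order. Without such a cancellation, the cubes contained in the region of attraction have size bounded by a power of the arithmetic height of the coefficients, with an exponent that depends only on the state dimension. The main step holds for arbitrary real coefficients: a polynomial map whose degree growth rate is below an explicit threshold larger than one either has iterates of bounded degree or preserves a nontrivial rational fibration. The condition we obtain is necessary for global stability, not sufficient.

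## I. Introduction

A natural way to control a nonlinear system is to remove its nonlinearity by feedback. De Persis, Rotulo and Tesi [1] showed how to do this from data with a semi-definite program (SDP). If the SDP cancels the nonlinearity exactly, the closed loop is globally stable. Otherwise, the guarantees are local. In [1, Section VII-A] they exhibit a plant for which exact cancellation is infeasible and which nonetheless has a global polynomial stabilizer. They leave for future work the use of other Lyapunov functions and the maximization of the region of attraction (ROA). Behind these problems is a more basic one: can a polynomial controller achieve a global result, or a very large ROA, with no exact cancellation at all?

*Related literature.* Systems that become linear after finitely many functions are appended to the state are studied under the name of super-linearization; see [2] for a sufficient condition in continuous time. The algebraic theory of discrete-time polynomial systems, including observation fields and cascades of linear systems, is due to Sontag [3]. Our aim is to deduce a structure of this kind from boundedness of the solutions.

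The growth of the degrees of the iterates of a map is measured by its algebraic entropy [4]. In dimension two, unbounded subexponential growth forces an invariant fibration. This was proved for birational maps by Gizatullin [5] and Diller and Favre [6], and for polynomial maps by Favre and Jonsson [7]. In arbitrary dimension, Cantat and Xie [8] showed that unbounded degree sequences of birational maps cannot grow arbitrarily slowly. We are not aware of a fibration theorem for polynomial maps in arbitrary dimension.

Our proof borrows from complex algebraic geometry. Prescribing jets by $L^2$ estimates with singular weights goes back to Hörmander, Bombieri and Demailly [9], [10]. The integral norms on pluricanonical forms are weighted versions of those of Narasimhan and Simha [11]. Differentiation with respect to a generic base point is due to Ein, Küchle and Lazarsfeld [12]. It was used to produce fibrations by Nakamaye and by Hwang and Keum, see [13].

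*Contribution.* We consider discrete-time polynomial plants under static or dynamic polynomial feedback. We assume no Lyapunov function, convergence rate or robustness margin.

1. For algebraic coefficients, a large ROA forces the degrees of the iterates to grow slowly (Proposition 1).
2. For arbitrary real coefficients and in every dimension, slow growth forces an exact, possibly scheduled, cancellation (Theorem 2).

Together these give a necessary condition for global stabilization and a limit on what approximate cancellation can achieve (Theorem 1). For controllers with rational coefficients, we also derive a limitation caused by noisy data (Corollary 1).

*Outline.* Section II gives the setting. Section III states the main result and relates the ROA to degree growth. Section IV proves the structure theorem. Section V deals with noisy data, and Section VI discusses what remains open.

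*Notation.* $F^k$ is the $k$-th iterate of $F$. The degree of a polynomial map is the largest total degree of its entries. The rank of a rational map is the generic rank of its Jacobian. It equals the transcendence degree (trdeg) of the field generated by its entries. We write $\mathcal Q_R=[-R,R]^n$.

## II. Framework

We consider the plant $x^+=AZ(x)+Bu$ of [1], where $Z(x)$ stacks $x$ and a vector $Q(x)$ of monomials of degree at least two. Let $U_0,Z_0,X_1$ be noise-free data matrices, so that $X_1=AZ_0+BU_0$. If $Z_0G=I$ and $u=U_0GZ(x)$, then by [1, Lemma 1] the closed loop is

$$x^+=F(x), \tag{1}$$

with $F(x)=X_1G_1x+X_1G_2Q(x)$ and $G=[\,G_1\;\,G_2\,]$. Exact cancellation in [1] is the constraint $X_1G_2=0$.

From now on, $F:\mathbb R^n\to\mathbb R^n$ is any polynomial map. Dynamic polynomial controllers are covered by including their state in $x$.

Let $h$ be a polynomial output, scalar or vector-valued. Let $\mathcal A_h$ be the real algebra generated by the entries of $h\circ F^k$, $k\ge0$, and let $\mathcal K_h$ be its field of fractions. The *order* of $h$ is $r(h):=\operatorname{trdeg}\mathcal K_h$. This is the dimension of the part of the system that is observable from $h$. The output $h(x)=x$ has order $n$.

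**Definition 1.** System (1) has an *exact cancellation for $h$* if there are a polynomial vector $\Psi$ whose entries include those of $h$, a vector $\pi$ with entries in $\mathcal K_h$, a rational map $g$ and a rational matrix $M$ such that

$$\Psi(x^+)=M(\pi(x))\,\Psi(x),\qquad \pi(x^+)=g(\pi(x)),\qquad \operatorname{rank}\pi<r(h). \tag{2}$$

The equalities are identities between rational functions of $x$. □

In words, all the nonlinearity seen from $h$ is confined to an autonomous subsystem of strictly lower order, and the rest is linear in the finite dictionary $\Psi$. The constraint $X_1G_2=0$ is the case $\Psi(x)=x$ with $\pi$ constant.

We also need a measure of the precision of the coefficients. Suppose they generate a number field of degree $e$. Let $q$ be a positive integer such that the coefficients of $qF$ are algebraic integers. Let $\Gamma\ge1$ bound the sum of the moduli of the coefficients of each entry of $F$ and of its Galois conjugates. We call

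$$H:=q^e\,\Gamma^{e-1}$$

the *height* of $F$. For rational coefficients, $H$ is just a common denominator. This case applies whenever $X_1$ and $G$ are rational.

## III. Necessity of Exact Cancellation

### A. Main result

Define the increasing sequence

$$\kappa_r:=r\binom{2^{r-1}(2r+1)+r}{r},\qquad r\ge1 .$$

**Theorem 1.** Let $F$ have real algebraic coefficients and height $H$. Suppose that the initial states with bounded solutions fill a fraction $\eta$ of the volume of $\mathcal Q_R$, where

$$\eta R>8n\,H^{2\kappa_n}. \tag{3}$$

Then (1) has an exact cancellation for every nonconstant polynomial output. In particular, this holds if all solutions are bounded, and hence if the origin is globally asymptotically stable. □

The proof is given in Section III-B. Read in the other direction, the theorem says that without an exact cancellation the ROA fills at most a fraction $8nH^{2\kappa_n}/R$ of $\mathcal Q_R$. For rational coefficients with a given denominator, this bound does not improve when monomials of higher degree are added to the controller.

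**Example 1.** The plant discussed in [1, Section VII-A] is

$$x_1^+=x_2+x_1^3+u,\qquad x_2^+=w:=0.5x_1+0.2x_2^2 .$$

Here $X_1G_2=0$ is infeasible. The global stabilizer given there can be written as $u=-x_2-x_1^3-0.4w^2$. It yields $x_1^+=-0.4w^2$, $x_2^+=w$ and $w^+=0$. Hence (2) holds with $\Psi=(x_1,x_2,w,w^2)$ and constant $M$. This controller performs an exact cancellation in another dictionary. ■

**Example 2.** The system $x_1^+=x_1/2$, $x_2^+=x_1x_2$ is globally asymptotically stable, because $x_2(k)=2^{-k(k-1)/2}x_1(0)^kx_2(0)$. The degrees of its iterates are unbounded, so no constant $M$ works for $h(x)=x$. Condition (2) holds with $\pi=x_1$. Scheduling therefore cannot be removed from Theorem 1. ■

**Example 3.** For a positive integer $q$, the system $x^+=x^2/q$ has height $q$, ROA $(-q,q)$ and no exact cancellation. Thus a positive power of $H$ is needed in (3). ■

### B. Size of the region of attraction and degree growth

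Let $D_k:=\max\{1,\deg F^k\}$. This sequence is submultiplicative, so

$$\lambda(F):=\lim_{k\to\infty}D_k^{1/k}\ge1$$

exists. Its logarithm is the algebraic entropy. We use the Remez inequality of Brudnyi and Ganzburg [14]: if $p$ has degree at most $D$ and a measurable set $\mathcal S$ fills a fraction $\eta$ of $\mathcal Q_R$, then

$$\sup_{\mathcal Q_R}|p|\le(4n/\eta)^D\sup_{\mathcal S}|p| . \tag{4}$$

**Proposition 1.** Let $F$ have real algebraic coefficients and height $H$. If the initial states with bounded solutions fill a fraction $\eta$ of $\mathcal Q_R$ and $\eta R>8n$, then

$$\lambda(F)\le1+\frac{\log H}{\log(\eta R/8n)} . \tag{5}$$

□

*Proof.* We may assume that no iterate is constant, since otherwise $\lambda(F)=1$. Put $\Sigma_k:=\sum_{j<k}D_j$. Induction on $F^{k+1}=F^k\circ F$ shows that the coefficients of $q^{\Sigma_k}F^k$ are algebraic integers, and that all conjugates of the coefficients of $F^k$ have modulus at most $\Gamma^{\Sigma_k}$. The norm of a nonzero algebraic integer has modulus at least one. Hence every nonzero coefficient $c$ of $F^k$ satisfies $|c|\ge H^{-\Sigma_k}$.

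Let $cx^\alpha$ be a term of degree $D_k$ in an entry $p$ of $F^k$. After the substitution $x_i=R\cos\vartheta_i$, the Fourier coefficient of $p$ at frequency $\alpha$ is $c(R/2)^{D_k}$. Thus

$$\sup_{\mathcal Q_R}|p|\ge H^{-\Sigma_k}(R/2)^{D_k}.$$

Fix $\eta'<\eta$ with $\eta'R>8n$. There is $C\ge1$ such that $\sup_k|F^k(x)|\le C$ on a fraction at least $\eta'$ of $\mathcal Q_R$. By (4),

$$D_k\log(\eta'R/8n)\le\Sigma_k\log H+\log C .$$

Since $\Sigma_{k+1}=\Sigma_k+D_k$, the exponential growth rate of $\Sigma_k$, and so of $D_k$, is at most $1+\log H/\log(\eta'R/8n)$. Let $\eta'\to\eta$. ■

The second ingredient involves neither stability nor arithmetic.

**Theorem 2.** Let $F:\mathbb R^n\to\mathbb R^n$ be any polynomial map, and let $h$ be a polynomial output of order $r\ge1$. If $\lambda(F)<2^{1/\kappa_r}$, then (1) has an exact cancellation for $h$. □

For $h(x)=x$, this is a dichotomy for maps with $\lambda(F)<2^{1/\kappa_n}$, and in particular for all polynomial maps of zero algebraic entropy. Either $\pi$ is constant and the degrees of the iterates are bounded, or $F$ preserves a rational fibration whose base and fibers both have positive dimension. Theorem 2 is proved in Section IV.

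*Proof of Theorem 1.* By (3) and (5), $\lambda(F)\le1+1/(2\kappa_n)<2^{1/\kappa_n}$. A nonconstant output has order $1\le r\le n$, so Theorem 2 applies. If all solutions are bounded, take $\eta=1$ and $R$ large. ■

## IV. From Slow Degree Growth to Exact Cancellation

We construct a nested family of finite dictionaries, indexed by $t>0$, such that one step of the dynamics multiplies $t$ by a factor close to one. Between the first value of $t$ at which the dictionary is rich and twice that value, it stays small along some family of subvarieties. A long chain of dictionaries must then stall along these subvarieties, and this gives (2).

### A. A family of almost invariant dictionaries

Write $\sigma p:=p\circ F$. In this subsection and the next we assume that $\sigma$ is injective on $\mathcal A_h$. It then extends to $\mathcal K_h$ and to the complexified field $\mathcal K$.

Choose algebraically independent $y=(y_1,\dots,y_r)$ among the entries of the $h\circ F^k$. The derivations $\partial_i=\partial/\partial y_i$ extend uniquely to $\mathcal K$. Define

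$$J:=\det(\partial_j\sigma y_i)\ne0,\qquad \mathcal Tp:=J^2\,\sigma p .$$

Thus $\mathcal T$ is the pullback of the quadratic differential $p\,(dy_1\wedge\dots\wedge dy_r)^2$.

As a subfield of $\mathbb C(x)$, the field $\mathcal K$ is finitely generated. It is therefore the function field of a smooth complex affine variety $X$, defined over $\mathbb R$, on which $y$ gives local coordinates at every point. Let $\mu$ be Lebesgue measure in these coordinates. Replacing $X$ by a nonempty Zariski open subset does not change the integrals below.

Fix $\theta>\lambda(F)$ with $\theta^{\kappa_r}<2$, and set

$$\varphi:=\sup_{k\ge0}\ \theta^{-k}\log\big(1+|h\circ F^k|\big).$$

This formula defines a function on $\mathbb C^n$, and also a measurable function almost everywhere on $X$. For some constant $C$,

$$\varphi\circ F\le\theta\varphi,\qquad \log(1+|y|^2)\le C\varphi,\qquad \varphi\le C\log(2+|x|). \tag{6}$$

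The first two bounds follow from the definition. For the third, choose $m$ with $D_m<\theta^m$. For large $C'$, the function $\gamma(x):=C'+\log(2+|x|)$ satisfies $\gamma\circ F^m\le\theta^m\gamma$ on $\mathbb C^n$. Iterating this inequality gives the bound.

A *slice* is a polynomial map $\iota:\mathbb C^r\to\mathbb C^n$ such that $y\circ\iota$ has Jacobian determinant $J_\iota\not\equiv0$. Slices exist because $y$ has rank $r$. Every nonzero element of $\mathcal A_h\otimes\mathbb C$ divides a nonzero polynomial in $y$. Hence composition with a slice is injective on this algebra and extends to $\mathcal K$. It follows that a slice induces a dominant, generically finite rational map $\mathbb C^r\dashrightarrow X$, and that $F\circ\iota$ is again a slice. Put

$$\iota^*p:=(p\circ\iota)\,J_\iota^2 .$$

We call $p\in\mathcal K$ *admissible* if $\iota^*p$ is a polynomial for every slice. The dictionaries are the vector spaces

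$$\mathcal H(t):=\Big\{p\in\mathcal K\ \text{admissible}:\ \int_X|p|\,e^{-t\varphi}\,d\mu<\infty\Big\},\qquad t>0 .$$

For $h(x)=x$ one can take $y=x$ and $X=\mathbb C^n$, and admissible then just means polynomial. A subspace of $\mathcal K$ is *rich* if the ratios of its elements generate a field of transcendence degree $r$.

**Lemma 1.** The spaces $\mathcal H(t)$ are finite-dimensional, nondecreasing in $t$ and stable under complex conjugation. Moreover, $\mathcal T\mathcal H(t)\subseteq\mathcal H(\theta t)$, and

$$\tau:=\inf\{t:\mathcal H(t)\text{ is rich}\}$$

satisfies $0<\tau<\infty$. □

*Proof.* Monotonicity holds because $\varphi\ge0$. Stability under conjugation holds because $F$ and $h$ are real.

Fix a slice. By (6) and a change of variables, there is $C_\iota$ such that every $p\in\mathcal H(t)$ satisfies

$$\int_{\mathbb C^r}|\iota^*p(z)|\,(2+|z|)^{-C_\iota t}\,dz<\infty .$$

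If $p\ne0$, this forces $\deg\iota^*p<C_\iota t-2r$. So $\mathcal H(t)$ is finite-dimensional, and it is zero for small $t$. The functions $1,y_1,\dots,y_r$ are admissible. They belong to $\mathcal H(t)$ for large $t$, by (6) and because $y:X\to\mathbb C^r$ has finite degree. Hence $0<\tau<\infty$.

The identity $\iota^*(\mathcal Tp)=(F\circ\iota)^*p$ shows that $\mathcal T$ preserves admissibility. Let $f:X\dashrightarrow X$ be the map induced by $\sigma$, and let $N_f$ be the cardinality of its generic fiber. By (6),

$$\int_X|\mathcal Tp|\,e^{-\theta t\varphi}d\m\le\int_X\big(|p|e^{-t\varphi}\big)\circ f\;|J|^2d\mu=N_f\int_X|p|\,e^{-t\varphi}d\mu .$$

■

The next lemma is the central estimate.

**Lemma 2.** Let $t<2\tau$, and shrink $X$ so that the elements of $\mathcal H(t)$ are regular on it. For any $a\in X$, consider the elements of $\mathcal H(t)$ that vanish to order at least $2r+2$ at $a$. Their common zero set has positive dimension at $a$. □

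*Proof.* See Appendix A. ■

### B. Construction of the scheduling variable

Choose $t_0>\tau$ with $t_0\theta^{\kappa_r}<2\tau$. The spaces $\mathcal H(t_0\theta^j)$, $0\le j\le\kappa_r$, have nested real bases. Shrink $X$ so that these are regular. Let $\mathbf k\subset\mathbb R$ be a countable field over which $F$, $h$, $X$, these bases and the matrices of $\mathcal T$ are defined.

Let $\mathcal K_0$ be the field generated over $\mathbf k$ by the entries of the $h\circ F^k$. Let $V_j\subset\mathcal K_0$ be the $\mathbf k$-span of the $j$-th basis. Then

$$V_0\subseteq V_1\subseteq\dots\subseteq V_{\kappa_r},\qquad \mathcal TV_j\subseteq V_{j+1}.$$

The space $V_0$ is rich, and Lemma 2 applies to the complex span of $V_{\kappa_r}$. For a subfield $\mathcal L$, write $\mathcal LV_j$ for the $\mathcal L$-span of $V_j$.

**Lemma 3.** There are a field $\mathbf k\subseteq\mathcal L\subseteq\mathcal K_0$ and an index $j<\kappa_r$ such that

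$$\operatorname{trdeg}_{\mathbf k}\mathcal L<r,\qquad \sigma\mathcal L\subseteq\mathcal L,\qquad \mathcal LV_j=\mathcal LV_{j+1}.$$

□

*Proof.* See Appendix B. ■

### C. Proof of Theorem 2

Suppose first that $\sigma$ is not injective on $\mathcal A_h$. Then $\sigma\mathcal A_h$ is a quotient of $\mathcal A_h$ by a nonzero prime ideal, so it has transcendence degree less than $r$. For large $m$, its field of fractions is generated by $\pi:=(h\circ F,\dots,h\circ F^m)$. Both $\pi\circ F$ and $h\circ F$ are rational functions of $\pi$. Thus (2) holds with $\Psi=(1,h)$.

Now let $\sigma$ be injective. Take $\mathcal L$ and $j$ from Lemma 3, and put $\mathcal E:=\mathcal LV_j$. This space is finite-dimensional over $\mathcal L$, and $\mathcal T\mathcal E\subseteq\mathcal E$. Let $z$ be an entry of $h$. We show that the functions $\sigma^kz$ span a finite-dimensional space over $\mathcal L$, by bounding their poles on a normal projective variety $Y$ over $\mathcal L$ with function field $\mathcal K_0$.

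*The poles lie on finitely many divisors.* The algebra $\mathcal L[x]\subset\mathbf k(x)$ is finitely generated over $\mathcal L$ and contains every $\sigma^kz$. The inclusion $\mathcal K_0\subseteq\mathbf k(x)$ gives a dominant rational map $\operatorname{Spec}\mathcal L[x]\dashrightarrow Y$. By Chevalley's theorem, its image contains a nonempty open set.

The local ring of a prime divisor meeting this set is dominated by a local ring of $\mathcal L[x]$. If $\sigma^kz$ had a pole along such a divisor, its inverse would lie in the maximal ideal of a local ring containing $\sigma^kz$, which is impossible. Only finitely many prime divisors miss the open set.

*The orders of the poles are bounded.* Choose $v=(v_0,\dots,v_r)$ with entries in $V_0$ such that the $v_i/v_0$, $i\ge1$, form a transcendence basis. There is a relation

$$\sum_{l=0}^{s}P_l(v)\,z^l=0,\qquad P_s(v)\ne0,$$

where the $P_l$ are forms over $\mathbf k$ of a common degree $m$. The vectors $\mathcal T^kv$ and $\sigma^kv$ are proportional, so

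$$\sum_{l=0}^{s}P_l(\mathcal T^kv)\,(\sigma^kz)^l=0,\qquad P_s(\mathcal T^kv)\ne0 . \tag{7}$$

The coefficients in (7) lie in the span $\mathcal E^m$ of the $m$-fold products of elements of $\mathcal E$. This space is finite-dimensional over $\mathcal L$ and independent of $k$. The order of vanishing along a given prime divisor therefore takes finitely many values on $\mathcal E^m\setminus\{0\}$. If $\operatorname{ord}\sigma^kz<0$, then (7) gives

$$\operatorname{ord}\sigma^kz\ \ge\ \min_{l<s}\operatorname{ord}P_l(\mathcal T^kv)-\operatorname{ord}P_s(\mathcal T^kv).$$

The right-hand side is bounded below uniformly in $k$.

Rational functions on $Y$ with poles bounded by a fixed divisor form a finite-dimensional space over $\mathcal L$. Hence, for some $k_0\ge1$, the entries of $h\circ F^{k_0}$ are $\mathcal L$-linear combinations of those of

$$\Psi:=(h,\ h\circ F,\ \dots,\ h\circ F^{k_0-1}).$$

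Let $\pi$ list generators of $\mathcal L$ over $\mathbf k$. Then $\Psi\circ F=M(\pi)\Psi$. By Lemma 3, $\pi\circ F=g(\pi)$ and $\operatorname{rank}\pi<r$. ■

## V. Noisy Data

With noisy data, the design in [1, Section VI] must work for a whole set of plants. One might hope to recover a global result with a dynamic controller that learns the remaining error. Polynomial controllers with rational coefficients cannot do so.

**Corollary 1.** Let (1) be the interconnection of a plant and a static or dynamic polynomial controller. Assume that $F(0)=0$ and that $F$ has rational coefficients with common denominator $q$. Let $z$ be a monomial of degree $s\ge2$ in the plant state, let $p$ be a prime not dividing $q$, and put $\delta:=p^{1-s}$.

If $\delta z$ is added to each plant equation, then the initial states with bounded solutions fill at most a fraction

$$\frac{8n}{R}\Big(\frac q\delta\Big)^{1/(s-1)}$$

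of $\mathcal Q_R$. □

*Proof.* The perturbed map is $F_\delta=F+\delta z\,\mathbf v$, where $\mathbf v$ has ones in the plant coordinates and zeros elsewhere. The conjugate map $p^{-1}F_\delta(px)$ has $p$-integral coefficients. Modulo $p$, it is a linear map plus $z(x)\mathbf v$. Since $z(\mathbf v)=1$, the $k$-th iterate of this reduction has leading form $z(x)^{s^{k-1}}\mathbf v$. Reduction cannot increase degrees, so $\lambda(F_\delta)\ge s$. Apply Proposition 1 with $H=q/\delta$. ■

Suppose that $Z$ contains a nonlinear monomial and that the set of pairs $(A,B)$ consistent with the data has nonempty interior. This set contains a rational pair, together with its perturbations above for all large $p$. Therefore no polynomial controller with rational coefficients, static or dynamic, globally stabilizes the origin for all the consistent plants.

## VI. Discussion

### A. What the cancellation provides

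Let $h(x)=x$. The proof gives $F^k=C_k(\pi)\Psi$ for rational matrices $C_k$. On a level set of $\pi$ where all the $C_k$ are defined, the whole solution is a linear function of $\Psi(x(0))$. The initial states in that level set that converge to the origin are then the preimage under $\Psi$ of a linear subspace. Convergence on a small piece of the level set thus extends to the Zariski closure of that piece within the level set. This is the mechanism by which exact cancellation turns local stability into global stability in [1].

### B. What is not proved

First, Theorem 2 lowers the order once. It can be applied again whenever $\pi$ can be chosen polynomial. In general we only obtain a rational $\pi$, so we have not shown that a globally stable closed loop decomposes completely into linear blocks. Condition (2) does not characterize global stability.

Second, Proposition 1 uses algebraic coefficients in an essential way. We do not know whether bounded real solutions imply $\lambda(F)=1$ for all real coefficients. The constant $\kappa_n$ has not been optimized.

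Finally, the results are specific to polynomial closed loops in discrete time. The systems $x^+=x^2/(2+2x^2)$ and $\dot x=-x-x^3$ are globally asymptotically stable by saturation and by damping, respectively.

## VII. Conclusions

For discrete-time polynomial closed loops with algebraic coefficients, global stability requires an exact cancellation, in general in another dictionary and scheduled by a subsystem of lower order. The same is true of any ROA that contains a sufficiently large cube. Designs that aim at global results should therefore search over the dictionary $\Psi$ and the scheduling variable $\pi$, or use controllers that are not polynomial. The structure of the scheduling subsystem is the main open question.

## Appendix

### A. Proof of Lemma 2

We use the following case of the Hörmander–Demailly theorem [9]. Let $X$ be a Stein manifold of dimension $r$. Let $\phi$ be the sum of a plurisubharmonic function and a smooth strictly plurisubharmonic function. Let $\omega$ be a smooth, compactly supported, $\bar\partial$-closed $(r,1)$-form, with $\phi$ bounded on its support. Then $\bar\partial u=\omega$ has a solution that is square integrable with weight $e^{-\phi}$. We identify $(r,0)$-forms with functions through $dy_1\wedge\dots\wedge dy_r$.

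Suppose, for a contradiction, that $p_1,\dots,p_N\in\mathcal H(t)$ vanish to order at least $2r+2$ at $a$ and have $a$ as an isolated common zero. For $\varepsilon>0$, put

$$P:=\sum_i|p_i|,\qquad \phi:=\log P+\varepsilon\log(1+|y|^2).$$

Let $\chi$ be a smooth cutoff that equals one near $a$ and whose compact support contains no other zero of $P$. Let $\ell$ be an affine function of $y$. The theorem, applied to $\bar\partial(\chi\ell)$, gives $u$ such that $w:=\chi\ell-u$ is holomorphic on $X$ and

$$I:=\int_X\frac{|u|^2}{P\,(1+|y|^2)^{\varepsilon}}\,d\mu<\infty . \tag{8}$$

*First-order jet.* Near $a$, the function $u$ is holomorphic and $P=O(|y-y(a)|^{2r+2})$. So (8) forces $u$ to vanish to order at least two. Hence $w$ and $\ell$ agree to first order at $a$.

*Admissibility.* For any slice $\iota$, a change of variables in (8) gives

$$\int_{\mathbb C^r}\frac{|\iota^*u|^2}{\big(\sum_i|\iota^*p_i|\big)\,(1+|y\circ\iota|^2)^{\varepsilon}}\,dz<\infty .$$

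The denominator has at most polynomial growth, and so does $\iota^*(\chi\ell)$. Thus $\iota^*w$, which is holomorphic on a Zariski open set, is square integrable against a negative power of $1+|z|$. Locally square integrable holomorphic functions extend across proper analytic subsets, so $\iota^*w$ is entire. By the mean value inequality it has polynomial growth, so it is a polynomial.

In particular, $w\circ\iota$ is rational. It is constant on the fibers of $\mathbb C^r\dashrightarrow X$, so $w$ is its normalized trace and belongs to $\mathcal K$. Hence $w$ is admissible.

*Halving the index.* By the Cauchy–Schwarz inequality,

$$\int_X|u|\,e^{-t\varphi/2}(1+|y|^2)^{-\varepsilon/2}d\mu\le I^{1/2}\Big(\int_XP\,e^{-t\varphi}d\mu\Big)^{1/2}<\infty .$$

Together with (6), this gives $w\in\mathcal H\big((t+C\varepsilon)/2\big)$.

Taking $\ell=1$ and $\ell=y_i-y_i(a)$ produces $w_0,\dots,w_r$ in this space such that the ratios $w_i/w_0$, $i\ge1$, are local coordinates at $a$. The space is therefore rich, and $\tau\le(t+C\varepsilon)/2$. Letting $\varepsilon\to0$ contradicts $t<2\tau$. ■

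### B. Proof of Lemma 3

A *generic point* is a point $a\in X$ that lies in no proper closed subset defined over $\mathbf k$. Equivalently, it is a $\mathbf k$-embedding $p\mapsto p(a)$ of $\mathcal K_0$ into $\mathbb C$. Since $\mathbf k$ is countable, the automorphisms of $\mathbb C$ over $\mathbf k$ act transitively on generic points.

Let $[a]\subset\mathbb C$ be the algebraic closure of the image $\mathcal K_0(a)$. Let $\dim(b/a)$ be the transcendence degree of the coordinates of $b$ over $[a]$. The successor $a^+$ is defined by $p(a^+)=(\sigma p)(a)$. It is generic, and $[a^+]=[a]$.

*Step 1: a distance between generic points.* Let the vector $v$ list a basis of $V_j$. Let $O_j^\beta(a)$ be the complex span of the vectors $(\partial^\alpha v)(a)$, $|\alpha|\le\beta$. For generic $a$ and $b$, define

$$\rho_j(a,b):=\inf\{\beta:\ v(b)\in O_j^\beta(a)\}.$$

This quantity is invariant under automorphisms of $\mathbb C$ over $\mathbf k$. We claim that

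$$\rho_j(a,c)\le\rho_j(a,b)+\rho_j(b,c). \tag{9}$$

Every $\mathbf k$-derivation $\delta$ of $\mathbb C$ satisfies $\delta(p(a))=\sum_i(\partial_ip)(a)\,\delta(y_i(a))$. It therefore maps $O_j^\beta(a)$ into $O_j^{\beta+1}(a)$. Since the $y_i(b)$ are algebraically independent over $\mathbf k$, there are such derivations $\delta_i$ with $\delta_i(p(b))=(\partial_ip)(b)$ for all $p\in\mathcal K_0$. Applying them repeatedly to $v(b)\in O_j^\beta(a)$ gives $O_j^{\beta'}(b)\subseteq O_j^{\beta+\beta'}(a)$. This proves (9).

The inclusions $V_j\subseteq V_{j+1}$ and $\mathcal TV_j\subseteq V_{j+1}$, together with the chain rule and $J(b)\ne0$, give

$$\rho_j(a,b)\le\rho_{j+1}(a,b),\qquad \rho_j(a^+,b^+)\le\rho_{j+1}(a,b). \tag{10}$$

*Step 2: choice of a scale.* Let $a$ be generic. By Lemma 2, applied with $t=t_0\theta^{\kappa_r}$, the common zero set considered there has an irreducible component of positive dimension through $a$. This component is defined over $[a]$. Let $b$ be a generic point of it over $[a]$. Then $b$ is generic in $X$, because a closed set over $\mathbf k$ that contains $b$ also contains $a$. Evaluation at $b$ vanishes on the kernel of the $(2r+1)$-jet at $a$. Hence

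$$\rho_{\kappa_r}(a,b)\le2r+1,\qquad \dim(b/a)\ge1 .$$

Put $\nu:=\kappa_r/r$. For $i=0,\dots,r$, let $d_i$ be the largest value of $\dim(b/a)$ over the generic pairs with

$$\rho_{\kappa_r-i\nu}(a,b)\le2^i(2r+1).$$

Then $1\le d_0\le\dots\le d_r\le r$, so $d_i=d_{i+1}=:d$ for some $i<r$. Fix this $i$, and set

$$j_1:=\kappa_r-i\nu,\qquad j_0:=j_1-\nu,\qquad \beta:=2^i(2r+1).$$

Call a pair $(a,b)$ *extremal* if $\rho_{j_0}(a,b)\le\beta$ and $\dim(b/a)=d$. There is an extremal pair that also satisfies $\rho_{j_1}(a,b)\le\beta$. Every pair with $\rho_{j_0}(a,b)\le2\beta$ has $\dim(b/a)\le d$.

*Step 3: the field $\mathcal L$.* Fix a generic $b$. By transitivity, there are extremal pairs $(a,b)$ and $(b,c)$. Consider any two such pairs.

Let $W$ be the locus of $c$ over $[b]$, that is, the smallest closed subvariety defined over $[b]$ that contains $c$. It is irreducible of dimension $d$. Let $\mathcal D\subseteq[b]$ be the algebraic closure of its smallest field of definition containing $\mathbf k$. Since $c$ is generic, $\operatorname{trdeg}_{\mathbf k}\mathcal D\ge r-d$.

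After applying to $c$ an automorphism that fixes $[b]$, we may assume that $c$ is generic in $W$ over the compositum of $[a]$ and $[b]$. The locus of $c$ over $[a]$ then contains $W$. By (9), $\rho_{j_0}(a,c)\le2\beta$, so this locus has dimension at most $d$. It therefore equals $W$, and $\mathcal D\subseteq[a]\cap[b]$.

On the other hand, $\dim(b/a)=d$ implies $\operatorname{trdeg}_{\mathbf k}([a]\cap[b])\le r-d$. As $\mathcal D$ is algebraically closed,

$$[a]\cap[b]=\mathcal D,\qquad \operatorname{trdeg}_{\mathbf k}\mathcal D=r-d . \tag{11}$$

The field $\mathcal D$ was defined without reference to $a$. So $[a]\cap[b]$ is the same for all extremal pairs $(a,b)$, and we denote it by $\mathcal D_b$. It is stable under every automorphism of $\mathbb C$ that fixes $\mathcal K_0(b)$. Thus it contains the coefficients of the minimal polynomials of its elements over $\mathcal K_0(b)$, and it is algebraic over $\mathcal D_b\cap\mathcal K_0(b)$. Define

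$$\mathcal L:=\{p\in\mathcal K_0:\ p(b)\in\mathcal D_b\}.$$

By transitivity, $\mathcal L$ does not depend on $b$. It has transcendence degree $r-d<r$ and is algebraically closed in $\mathcal K_0$.

*Step 4: invariance.* Take an extremal pair with $\rho_{j_1}(a,b)\le\beta$. By (10), $(a^+,b^+)$ is extremal as well. Hence $\mathcal D_{b^+}=[a^+]\cap[b^+]=\mathcal D_b$. For $p\in\mathcal L$, we obtain $(\sigma p)(b)=p(b^+)\in\mathcal D_b$. Therefore $\sigma\mathcal L\subseteq\mathcal L$.

*Step 5: the chain stalls.* Keep the same pair. A $\beta$-jet has $\binom{\beta+r}{r}\le\nu$ entries. So any $\nu+1$ elements of $V_{j_1}$ have a nontrivial linear combination over $[a]$ whose $\beta$-jet at $a$ is zero. This combination vanishes at $b$.

By (11), the fields $\mathcal K_0(b)$ and $[a]$ are algebraically independent over $\mathcal L(b)$. The extension $\mathcal K_0(b)/\mathcal L(b)$ is regular, because the characteristic is zero and $\mathcal L$ is algebraically closed in $\mathcal K_0$. The two fields are therefore linearly disjoint over $\mathcal L(b)$ [15, Chapter VIII, §4]. It follows that the $\nu+1$ elements are dependent over $\mathcal L$, so $\dim_{\mathcal L}\mathcal LV_{j_1}\le\nu$.

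The chain $\mathcal LV_{j_0}\subseteq\dots\subseteq\mathcal LV_{j_1}$ has $\nu+1$ terms, each of dimension between $1$ and $\nu$. Two consecutive terms must coincide. ■
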